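# Detection of LLM-Generated Text with a Human Corpus: The Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent detectors of text generated by a large language model (LLM) combine the model's logits with a corpus of human writing. The LLM also learns from human writing, and it can be trained to escape detection. We determine the error exponent of this contest. Suppose that the detector holds $n$ human passages, the LLM is trained on $N$ others, and a passage has $L$ tokens from a vocabulary of size $V$. With no assumption on the human language, the minimax false negative rate at vanishing false positive rate is $V^{-(1+o(1))Ln/(n+N)}$ whenever $n$ divides $N$. The same exponent is asymptotically exact as $N/n$ grows. The law also holds around any base model of sufficient entropy, with its excess log-loss in place of $L\log V$. As the vocabulary grows, a martingale statistic computed in one forward pass attains the exponent. In contrast, detectors built on scalar witness functions of the log-probabilities have exponent zero, however large their corpus.

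## 1 Introduction

Logits-based detectors judge a passage by the probabilities that an LLM assigns to its tokens (Mitchell et al., 2023; Bao et al., 2024). AdaDetectGPT (Zhou et al., 2025) adds a corpus of $n$ human passages. It learns a witness function from this corpus and controls the false negative rate (FNR) by a martingale argument. Zhou et al. compare its true negative rate (TNR) with that of an oracle witness from the same class, for a fixed LLM.

Such a comparison does not say how much a corpus can achieve. The developer of the LLM usually has far more human text than the detector, and models can be tuned against detectors (Nicks et al., 2024). Three questions arise. Is a small corpus of any use against such a developer? If so, what error rate does it buy? Does anything improve on a martingale statistic of the logits?

**Our contribution.** We let the LLM be trained in an arbitrary way on $N$ human passages, and we let the detector be an arbitrary function of the LLM, the corpus and the passage. Let $\kappa$ bound the excess log-loss per passage of a base model. The choice $\kappa=L\log V$ covers every language. Our main result, Theorem 3, locates the critical FNR level $\alpha$ at

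$$\log\frac1\alpha\;\approx\;\frac{n}{n+N}\,\kappa .$$

The leading constant is exact when $n$ divides $N$ and when $N/n\to\infty$. A detector that promises a smaller FNR can be made to misclassify human text, whatever the language. For a larger FNR, there is a family of languages on which a detector defeats every training algorithm. Thus **the detector's share of the available exponent equals its share of the human data**.

We prove three further results:

- One forward pass attains the exponent as $V\to\infty$, and attains a constant fraction of it for every $V$ (Corollary 4).
- A single training algorithm enforces the limit against all detectors at once, up to their description lengths, at negligible cost in log-loss (Theorem 5).
- Scalar witness functions have exponent zero, even against a model that uses no training data (Theorem 6).

### 1.1 Related works

**Limits of detection.** Varshney et al. (2020) identify the error exponent for known human and machine distributions with their Kullback–Leibler divergence. They conjecture a bound in terms of the training size for maximum-likelihood Markov models. Sadasivan et al. (2025) and Chakraborty et al. (2024) express detectability through total variation distance. Li et al. (2026) find the detection boundary for Markov sources under contamination. Chen and Wang (2025) and Zhou et al. (2026) design detectors with error guarantees. Testing with training samples is studied by Gutman (1989) and by Gerber and Polyanskiy (2024). These works do not optimize over the algorithm that trains the generator.

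**Training against tests.** Turning a distinguisher into a better model is the principle behind boosting-type regularity lemmas (Trevisan et al., 2009), outcome indistinguishability (Dwork et al., 2021) and the reduction of Alvarez-Melis et al. (2022). Theorem 2 applies this known principle, with accounting tight enough to give the constant. Theorems 5 and 6 use the minimax argument of Sandroni (2003). Theorem 5 combines it with defensive forecasting (Vovk et al., 2005; Farina and Perdomo, 2026).

**Authentication.** Maurer (2000) and Naor and Rothblum (2006) bound the resistance of a secret key to a forger who observes authentic messages. These are the closest precedents for our upper bounds. Their verifier holds a designed key, whereas ours holds only samples of the same kind as the forger's. Our languages use the key distribution scheme of Blom (1985). Its storage optimality was studied by Blundo et al. (1993), and Safavi-Naini and Wang (1998) used it for multi-receiver authentication. Splitting users among several such schemes goes back to Du et al. (2003).

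The new finding is that the two sides meet. The key distribution scheme and the boosting argument give the same constant, and a martingale statistic of the logits realizes it.

## 2 Preliminaries

**Task and settings.** Passages lie in $\mathcal X=\mathcal V^L$, where $|\mathcal V|=V\ge2$. A *language* is any distribution $p$ on $\mathcal X$, so tokens may depend on one another arbitrarily. For a model $q$ on $\mathcal X$, write $q_t(\cdot\mid x_{<t})$ for its next-token distribution, taken to be uniform after a prefix of probability zero. Logarithms are natural.

Three independent samples are drawn: a training set $\mathcal D\sim p^N$, a corpus $\mathcal H\sim p^n$ and a test passage $X\sim p$. Here $n\ge1$ and $N\ge0$.

A *trainer* is a randomized map from $\mathcal D$ to a model $q$. A *detector* is a measurable function $\phi(q,h,x)\in[0,1]$, the probability of answering "human" on passage $x$ given model $q$ and corpus $h$. This is the white-box setting. With $\widetilde X\sim q$, set

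$$\mathrm{FNR}=\mathbb E\,\phi(q,\mathcal H,\widetilde X),\qquad \mathrm{TNR}=\mathbb E\,\phi(q,\mathcal H,X),\qquad \mathrm{FPR}=1-\mathrm{TNR},$$

where FPR is the false positive rate. The expectations include the samples and the trainer's randomness.

A detector has *level* $\alpha$ if $\sum_xq(x)\phi(q,h,x)\le\alpha$ for all $q$ and $h$. Any statistic can be given level $\alpha$ by thresholding it at its quantile under $q$.

Fix a base model $q^0$ of full support, and let

$$\mathcal P=\{p:\mathrm{KL}(p\|q^0)\le\kappa\}.$$

If $q^0$ is uniform and $\kappa=L\log V$, then $\mathcal P$ contains all languages. For $\delta\in(0,1)$, the *minimax exponent* is

$$\mathcal E_\delta=\sup\Big\{\log\frac1\alpha:\ \text{some level-}\alpha\text{ detector has }\inf_{\text{trainers}}\ \sup_{p\in\mathcal P}\mathrm{TNR}\ge1-\delta\Big\}.$$

So if $\log(1/\alpha)>\mathcal E_\delta$, every level-$\alpha$ detector admits a trainer that forces $\mathrm{FPR}>\delta$ on all of $\mathcal P$. If $\log(1/\alpha)<\mathcal E_\delta$, some level-$\alpha$ detector admits no such trainer.

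**Baseline methods.** For a witness function $w:\mathbb R\to\mathbb R$, AdaDetectGPT thresholds

$$T_w(x)=\frac{\sum_t w(\log q_t(x_t\mid x_{<t}))-\sum_t\mathbb E_{q_t}\,w(\log q_t)}{\sqrt{\sum_t\mathrm{Var}_{q_t}\,w(\log q_t)}}.\tag{1}$$

The moments refer to a token drawn from $q_t(\cdot\mid x_{<t})$. The identity witness gives white-box Fast-DetectGPT.

**Martingale detectors.** A *martingale detector* sees the model only through its next-token distributions along the test passage and the corpus. At step $t$ it forms a distribution $r_t(\cdot\mid x_{<t})$ from what it has seen so far, including $q_t(\cdot\mid x_{<t})$. It answers "human" only if

$$q(x)\le\alpha\,r(x),\qquad r(x)=\prod_tr_t(x_t\mid x_{<t}).\tag{2}$$

Summing (2) over $x$ shows that it has level $\alpha$ for every $L$. When $r_t\propto q_te^{w_t}$, the statistic is

$$\log\frac{r(x)}{q(x)}=\sum_t\big[w_t(x_t)-\log\mathbb E_{q_t}e^{w_t}\big].$$

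This is an exponential counterpart of (1), in which the witness $w_t$ may depend on the context.

## 3 The error exponent

Part (a) constructs a detector and Part (b) constructs a trainer. Part (c) shows that they match. Part (d) treats trainers that do not know the detector, and Part (e) returns to the statistic (1). All proofs are in Appendix A.

**(a) Statistical measure.** We seek languages in which each human passage supplies a check on other passages that the trainer cannot anticipate.

*An analytical example.* Let $n=N=1$. Draw $\theta_0,\theta_1,\theta_2$ uniformly from a large finite field $\mathbb F$, and put

$$P(z,z')=\theta_0+\theta_1(z+z')+\theta_2zz'.$$

A passage is a short random address $a$, drawn from a small subset of $\mathbb F$, followed by the two coefficients of $P(a,\cdot)$. A corpus passage with address $a'$ reveals $P(a',a)=P(a,a')$, which is a linear check on the passage at $a$.

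A trainer that has seen the passage at a third address $a''$ knows nothing about this value. Indeed, adding a multiple of $(z-a'')(z'-a'')$ to $P$ leaves its data unchanged. The check is therefore worth $\log|\mathbb F|$ nats, about half the length of the passage. Replaying the training passage does not help, because the logits reveal the addresses at which the model is confident.

*The general construction.* A passage consists of an address $a\in\{1,\dots,M\}$ followed by symbols $y_1,\dots,y_B$ from an alphabet with at least $2^b$ letters. For text, the address is the first $\ell$ tokens and each later token is a symbol. Then $M=V^\ell$, $B=L-\ell$ and $b=\lfloor\log_2V\rfloor$.

Choose positive integers $f,m,G$ with $fm\le b$. Let $\mathbb F$ be the field with $2^f$ elements, and regard $\mathbb F^m$ as a subset of the alphabet. A public table assigns to each pair $(a,t)$ a bucket $g_t(a)\in\{1,\dots,G\}$ and a vector $v_t(a)\in\mathbb F^m$.

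Every collection $S=(S_{t,g})$ of symmetric $m\times m$ matrices over $\mathbb F$ defines a language $p_S$. Its address is uniform, and

$$y_t=S_{t,g_t(a)}\,v_t(a).$$

Given corpus passages $(a_i,y_{i,1},\dots,y_{i,B})$ and a test passage with address $a$, define

$$C_t=\big\{y\in\mathbb F^m:\ v_t(a_i)^\top y=v_t(a)^\top y_{i,t}\ \text{ for all }i\text{ with }g_t(a_i)=g_t(a)\big\}.$$

The detector answers "human" exactly when

$$y_t\in C_t\ \text{ for all }t\qquad\text{and}\qquad\prod_{t=1}^Bq_t(C_t\mid a,y_{<t})\le\alpha.\tag{3}$$

This is a martingale detector whose witness equals $0$ on $C_t$ and $-\infty$ elsewhere. Its efficiency is described by

$$\eta_b=\max\Big\{\big(1-1/\lfloor b^{1/5}\rfloor\big)^6,\ \ (1-2^{-b})^2/e\Big\},$$

which tends to one as $b\to\infty$.

**Theorem 1 (Detection).** *Let $\epsilon\in(0,1)$, and put*

$$\mu=\eta_b\,\frac{n}{n+N}\,Bb\log2,\qquad\alpha=e^{-(1-\epsilon)\mu}.$$

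*There are parameters $f,m,G$ and a table with the following properties. The detector (3) has level $\alpha$. For every trainer, its FPR on $p_S$, averaged over uniformly random $S$, is at most*

$$\frac{(n+N+1)^2}{2M}+\exp\Big(-\frac{\epsilon^2\mu}{2b}\Big).$$

The trainer may know the table, the detector and the distribution of $S$, and it has unlimited computing power.

**(b) Training against a detector.** The trainer splits its data into batches of size $n$ and plays the detector against its own model, using a fresh batch in each round. It then moves probability toward the passages judged human. For $0<\alpha<\beta<1$, write

$$\mathrm{kl}(\beta\|\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}.$$

**Theorem 2 (Evasion).** *For every detector and all $0<\alpha<\beta<1$, there is a trainer such that, for every language $p$,*

$$\mathrm{FNR}\le\alpha\ \text{ and }\ \mathrm{TNR}\ge\beta\quad\Longrightarrow\quad\mathrm{kl}(\beta\|\alpha)\le\frac{\mathrm{KL}(p\|q^0)}{\lfloor N/n\rfloor+1}.$$

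*For a martingale detector satisfying (2), the trained model can be chosen so that each token requires one call to $q^0$ and at most $\lfloor N/n\rfloor$ evaluations of the detector's rule $r_t$.*

**(c) The exact exponent.** The next theorem is the main result. Its condition on $q^0$ says that $\kappa$ does not exceed the median surprisal of the base model. This condition holds for uniform $q^0$ and $\kappa=L\log V$.

**Theorem 3 (Minimax exponent).** *For all $\epsilon,\delta\in(0,1)$ there is a constant $C$, depending only on $\epsilon$ and $\delta$, with the following property. Suppose that*

$$q^0\{x:q^0(x)\le e^{-\kappa}\}\ge\frac12,\qquad\kappa\ge C\log(n+N+1),\qquad\frac{n\kappa}{n+N}\ge C.$$

*Then*

$$(1-\epsilon)\,\frac{n\kappa}{n+N}\ \le\ \mathcal E_\delta\ \le\ \frac1{1-\delta}\Big(\frac{\kappa}{\lfloor N/n\rfloor+1}+\log2\Big).\tag{4}$$

*The upper bound holds without the three conditions.*

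The leading terms in (4) coincide when $n$ divides $N$. For every $N\ge1$, their ratio is at most $1+n/N$.

**Corollary 4 (All languages).** *Let $\mathcal P$ contain all languages, and fix $V,n,N$. Let $\underline E$ and $\overline E$ be the limits as $\delta\downarrow0$ of the lower and upper limits of $\mathcal E_\delta/(L\log V)$ as $L\to\infty$.*

1. *If $n$ divides $N$, then $\underline E=\overline E=n/(n+N)$.*
2. *If $N<n$, then $\underline E=\overline E=1$.*
3. *Martingale detectors alone give $\underline E\ge c_V\,n/(n+N)$, where $c_V=\eta_b\,b/\log_2V$ and $b=\lfloor\log_2V\rfloor$. Moreover, $c_V\ge1/(8e)$ for all $V$, and $c_V\to1$ as $V\to\infty$.*

Some comments on these results follow.

- **The cost of evasion.** When both error rates are small and $N\gg n$, guaranteed evasion takes about $n\kappa/\log(1/\alpha)$ training passages. Each corpus passage costs the developer about $\kappa/\log(1/\alpha)$ passages.
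- **The value of one forward pass.** Theorem 2 covers detectors that perturb the text, regenerate it, or query the LLM on every string. For large $V$, none of them has a better minimax exponent, to leading order, than a martingale detector, provided $n$ divides $N$ or $N\gg n$.
- **A numerical illustration.** Take $n=1000$, $L=200$, $V=50257$ and any detector of level $0.05$. By Theorem 2, $8.2\times10^5$ training passages force its TNR below $0.95$ on every language. With $1.1\times10^8$ passages, the TNR is forced below $0.10$.

**(d) Extension to unknown detectors.** The trainer of Theorem 2 is built for one detector. No trainer can treat all detectors alike, because a detector could have $p$ written into its code. The next result shows that it suffices to charge each detector for the length of that code.

**Theorem 5 (Universal evasion).** *Let $(\phi_j,\alpha_j,\beta_j)_{j\ge1}$ be a countable list of detectors and target rates $0<\alpha_j<\beta_j<1$. Let $\phi_j$ use a corpus of size $n_j\ge0$, and let $K_j$ satisfy $\sum_je^{-K_j}\le1$. There is one trainer such that, for every language $p$ and every $j$,*

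$$\mathrm{FNR}_j\le\alpha_j\ \text{ and }\ \mathrm{TNR}_j\ge\beta_j\quad\Longrightarrow\quad\mathrm{kl}(\beta_j\|\alpha_j)\le\frac{n_j\,\mathrm{KL}(p\|q^0)+K_j+1}{N+1}.$$

*Its output also satisfies $\mathbb E\,\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q^0)+1/(N+1)$.*

The list may contain all computable detectors with rational target rates, with $K_j$ the length in nats of a prefix-free description. By Theorem 3, the coefficient of $n_j\mathrm{KL}(p\|q^0)$ cannot be replaced by a smaller constant.

**(e) Scalar witness functions.** Call a detector *scalar* if, for fixed $q$ and $h$, it depends on the passage only through the three sums in (1). It may inspect these sums for all witness functions $w$ simultaneously. This class contains the white-box likelihood and entropy detectors, Fast-DetectGPT, and AdaDetectGPT with any method of learning $w$.

**Theorem 6 (Scalar witnesses have exponent zero).** *Let $\gamma=C_1L^{2/3}\log^3(LV)$, where $C_1$ is a sufficiently large absolute constant. For every $q^0$ there is a trainer that uses no data and has the following property. For every language $p$, every corpus size and every scalar detector of level $\alpha$,*

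$$\mathrm{TNR}\le\alpha e^{\gamma}\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q^0)+\gamma.$$

For fixed $V$ we have $\gamma=o(L)$. So a vanishing change in log-loss per token prevents every scalar detector from combining an exponentially small FNR with a nonvanishing TNR. The optimal detector (3) avoids this limit because its witness depends on the context.

## 4 Conclusion

Against an LLM trained on $N$ passages, a corpus of $n$ passages is worth the fraction $n/(n+N)$ of the excess log-loss budget. This is exact to leading order when $n$ divides $N$ or $N\gg n$. The result separates two design choices in AdaDetectGPT. Martingale calibration in a single forward pass loses nothing in this exponent for large vocabularies. Restricting the witness to a scalar function of the log-probability loses all of it.

Two questions remain open. The first is the exact exponent when $N/n$ is a fixed non-integer greater than one, where (4) leaves a gap. The second is the exact exponent of martingale detectors for a fixed vocabulary.

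## References

Alvarez-Melis, D., Garg, V., and Kalai, A. T. Are GANs overkill for NLP? *NeurIPS*, 2022.

Bao, G., Zhao, Y., Teng, Z., Yang, L., and Zhang, Y. Fast-DetectGPT: Efficient zero-shot detection of machine-generated text via conditional probability curvature. *ICLR*, 2024.

Blom, R. An optimal class of symmetric key generation systems. *EUROCRYPT '84*, 1985.

Blundo, C., De Santis, A., Herzberg, A., Kutten, S., Vaccaro, U., and Yung, M. Perfectly-secure key distribution for dynamic conferences. *CRYPTO '92*, 1993.

Chakraborty, S., et al. Position: On the possibilities of AI-generated text detection. *ICML*, 2024.

Chen, C. and Wang, J.-K. Online detection of LLM-generated texts via sequential hypothesis testing by betting. *ICML*, 2025.

Du, W., Deng, J., Han, Y. S., and Varshney, P. K. A pairwise key pre-distribution scheme for wireless sensor networks. *ACM CCS*, 2003.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N., and Yona, G. Outcome indistinguishability. *STOC*, 2021.

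Farina, G. and Perdomo, J. C. Defensive generation. arXiv:2602.21390, 2026.

Gerber, P. R. and Polyanskiy, Y. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.

Gutman, M. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 1989.

Li, J., Chakraborty, S., and Tewari, A. Robust detection of LLM-generated text under contamination. arXiv:2609.29935, 2026.

Maurer, U. M. Authentication theory and hypothesis testing. *IEEE Trans. Inf. Theory*, 2000.

Mitchell, E., Lee, Y., Khazatsky, A., Manning, C. D., and Finn, C. DetectGPT: Zero-shot machine-generated text detection using probability curvature. *ICML*, 2023.

Naor, M. and Rothblum, G. N. Learning to impersonate. *ICML*, 2006.

Nicks, C., et al. Language model detectors are easily optimized against. *ICLR*, 2024.

Sadasivan, V. S., Kumar, A., Balasubramanian, S., Wang, W., and Feizi, S. Can AI-generated text be reliably detected? *TMLR*, 2025.

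Safavi-Naini, R. and Wang, H. New results on multi-receiver authentication codes. *EUROCRYPT*, 1998.

Sandroni, A. The reproducible properties of correct forecasts. *Int. J. Game Theory*, 2003.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

Varshney, L. R., Keskar, N. S., and Socher, R. Limits of detecting text generated by large-scale language models. arXiv:2002.03438, 2020.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

Zhou, H., Zhu, J., Su, P., Ye, K., Yang, Y., Gavioli-Akilagun, S., and Shi, C. AdaDetectGPT: Adaptive detection of LLM-generated text with statistical guarantees. *NeurIPS*, 2025.

Zhou, H., Zhu, J., Yang, Y., and Shi, C. Detecting LLM-generated text with performance guarantees. arXiv:2601.06586, 2026.

## A Proofs

### A.1 Notations

We write $s=n+N$. For a subspace $U\subseteq\mathbb F^m$, its annihilator $U^\perp=\{y:u^\top y=0\text{ for all }u\in U\}$ has dimension $m-\dim U$.

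To a detector $\phi$ and rates $0<\alpha<\beta<1$ we attach

$$\lambda=\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}>0,\qquad\psi(q,h,x)=\frac{e^{\lambda\phi(q,h,x)}}{\sum_{x'}q(x')e^{\lambda\phi(q,h,x')}}.\tag{5}$$

Note that $\sum_xq(x)\psi(q,h,x)=1$.

### A.2 Preparatory results

Lemma S1 is the secrecy property of Blom's scheme, and Lemma S2 chooses its parameters. Lemma S3 converts error rates into a gain in log-likelihood. Lemma S4 is a form of Sandroni's minimax argument.

**Lemma S1.** *Let $S$ be a uniformly random symmetric $m\times m$ matrix over $\mathbb F$. Let $U,W\subseteq\mathbb F^m$ be subspaces, and let $v\notin U$. For every $y\in\mathbb F^m$,*

$$\mathbb P\big(Sv\in y+W^\perp\ \big|\ (Su)_{u\in U}\big)\le|\mathbb F|^{-(\dim(U+W)-\dim U)}.$$

*Proof.* Choose a basis $u_1,\dots,u_m$ of $\mathbb F^m$ such that $u_1,\dots,u_k$ span $U$ and $u_{k+1}=v$. Congruence by an invertible matrix permutes the symmetric matrices. Hence the entries $u_i^\top Su_j$ with $i\le j$ are independent and uniform.

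The conditioning reveals exactly the entries with $i\le k$. The values $u_j^\top Sv$ with $j>k$ remain independent and uniform, so $Sv$ is uniform on a coset of $U^\perp$. This coset meets $y+W^\perp$ either in the empty set or in a coset of $(U+W)^\perp$. Comparing cardinalities proves the claim. ∎

**Lemma S2.** *For all integers $b,s\ge1$, there are positive integers $f,m,G$ with $fm\le b$ and*

$$\frac{fs}{bG}\,(1-2^{-f})^2\ \mathbb P\big(\mathrm{Bin}(s-1,1/G)<m\big)\ge\eta_b.\tag{6}$$

*Proof.* With $(f,m,G)=(b,1,s)$, the left side is $(1-2^{-b})^2(1-1/s)^{s-1}\ge(1-2^{-b})^2/e$, where $0^0=1$. It remains to attain $(1-1/k)^6$ when $k=\lfloor b^{1/5}\rfloor\ge2$.

If $s\le k^4$, take $(f,m,G)=(\lfloor b/s\rfloor,s,1)$. Then $f\ge k$ and $fs/b\ge1-s/b\ge1-1/k$. The probability in (6) equals one, so the left side is at least $(1-1/k)^3$.

If $s>k^4$, take $m=k^3$, $f=\lfloor b/m\rfloor$ and $G=\lceil s/(k^3-k^2)\rceil$. Then

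$$\frac{fm}{b}\ge1-\frac1k,\qquad1-2^{-f}\ge1-\frac1k,\qquad\frac{s}{Gm}\ge\frac{1-1/k}{1+1/k}\ge\Big(1-\frac1k\Big)^2.$$

The binomial variable has mean and variance at most $k^3-k^2$. By Chebyshev's inequality, it reaches $m$ with probability at most $k^3/k^4=1/k$. Multiplying these bounds gives $(1-1/k)^6$. ∎

**Lemma S3.** *If a trainer and a detector have $\mathrm{FNR}\le\alpha$ and $\mathrm{TNR}\ge\beta$ on a language $p$, then $\mathbb E\log\psi(q,\mathcal H,X)\ge\mathrm{kl}(\beta\|\alpha)$.*

*Proof.* Apply $e^{\lambda z}\le1+(e^\lambda-1)z$, valid for $z\in[0,1]$, in the denominator of (5). Jensen's inequality then gives

$$\mathbb E\log\psi\ge\lambda\,\mathrm{TNR}-\log\big(1+(e^\lambda-1)\mathrm{FNR}\big)\ge\lambda\beta-\log\frac{1-\alpha}{1-\beta}=\mathrm{kl}(\beta\|\alpha).\qquad∎$$

**Lemma S4.** *Let $\mathcal Q$ be a set of models of full support. Suppose that every distribution $r$ on $\mathcal X$ satisfies $r\le cq$ pointwise for some $q\in\mathcal Q$. Let $\Psi(q,x)\ge0$ satisfy $\sum_xq(x)\Psi(q,x)\le1$ for all $q\in\mathcal Q$. Then, for every $c'>c$, there is a finitely supported distribution $\nu$ on $\mathcal Q$ such that*

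$$\mathbb E_{q\sim\nu}\Psi(q,x)<c'\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Suppose not. Then the convex hull of the vectors $\Psi(q,\cdot)\in\mathbb R^{\mathcal X}$ is disjoint from the open convex set $O=(-\infty,c')^{\mathcal X}$. By separation, there is a nonzero vector $r$ with

$$\langle r,\Psi(q,\cdot)\rangle\ge\sup_{z\in O}\langle r,z\rangle\qquad\text{for all }q\in\mathcal Q.$$

The supremum is finite, so $r\ge0$. Normalize $r$ to be a distribution, which makes the supremum equal to $c'$. For $q$ with $r\le cq$, the left side is at most $c$, a contradiction. ∎

### A.3 Proof of Theorem 1

Take $f,m,G$ from Lemma S2.

*Step 1: the level.* Define $r$ by drawing the address as $q$ does, and then drawing each symbol from $q_t$ conditioned on $C_t$. If $q_t(C_t\mid a,y_{<t})=0$, use $q_t$ itself. Every accepted passage $x$ with $q(x)>0$ satisfies

$$q(x)=r(x)\prod_tq_t(C_t\mid a,y_{<t})\le\alpha\,r(x).$$

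Thus (2) holds on all accepted passages, and the detector has level $\alpha$.

*Step 2: a bound valid for all trainers.* Fix any table and any trainer, and draw $S$ uniformly. By symmetry of the matrices, a human passage always has $y_t\in C_t$. It is therefore rejected only if $\prod_tZ_t>\alpha$, where $Z_t=q_t(C_t\mid a,y_{<t})$.

Condition on the $s+1$ addresses of the training, corpus and test passages. These are independent of $S$. Let $U_t$ be the span of the vectors $v_t(\cdot)$ of the training passages in bucket $g_t(a)$. Let $W_t$ be the corresponding span for the corpus. Put

$$d_t=\mathbf 1\{v_t(a)\notin U_t\}\big(\dim(U_t+W_t)-\dim U_t\big),\qquad\xi_t=d_t\,f\log2.$$

These quantities depend only on the table and the addresses, and $0\le\xi_t\le b$.

Now condition also on $\mathcal D$ and on the trainer's randomness, which fixes $q$. The $t$-th training symbols depend only on $S_t=(S_{t,g})_g$, so $S_1,\dots,S_B$ remain independent. About the matrix $S_{t,g_t(a)}$, the data reveal exactly its restriction to $U_t$. Moreover,

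$$C_t=S_{t,g_t(a)}v_t(a)+W_t^\perp.$$

By Lemma S1, each fixed letter belongs to $C_t$ with conditional probability at most $e^{-\xi_t}$. This bound is trivial when $v_t(a)\in U_t$.

The prefix $y_{<t}$ and the variables $Z_1,\dots,Z_{t-1}$ are functions of $S_1,\dots,S_{t-1}$. Hence

$$\mathbb E[Z_t\mid S_1,\dots,S_{t-1}]=\sum_yq_t(y\mid a,y_{<t})\,\mathbb P(y\in C_t)\le e^{-\xi_t}.$$

Iterating gives $\mathbb E\prod_tZ_t\le e^{-\sum_t\xi_t}$ under the conditioning. Apply Markov's inequality and remove the conditioning to obtain

$$\mathbb E_S\,\mathrm{FPR}\le\mathbb E_{\text{addresses}}\min\big\{1,\ \alpha^{-1}e^{-\sum_t\xi_t}\big\}.\tag{7}$$

The right side depends on the table, but not on the trainer.

*Step 3: a random table.* Draw all entries of the table independently and uniformly. Two of the addresses coincide with probability at most $(s+1)^2/(2M)$. Condition on distinct addresses. Then all buckets and vectors involved are independent, so $\xi_1,\dots,\xi_B$ are independent.

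Fix $t$ and a corpus index $i$. Among the other $s-1$ training and corpus passages, consider those in bucket $g_t(a)$, and let $U_{t,i}$ be the span of their vectors. Let $A_i$ be the event

$$g_t(a_i)=g_t(a),\qquad v_t(a_i)\notin U_{t,i},\qquad v_t(a)\notin U_{t,i}.$$

If some $A_i$ holds, then $v_t(a)\notin U_t$. The vectors $v_t(a_i)$ for which $A_i$ holds are linearly independent modulo $U_t$. Therefore $d_t\ge\sum_i\mathbf 1_{A_i}$.

If fewer than $m$ of the other passages fall in the bucket, then $U_{t,i}$ is a proper subspace. In that case, each of two independent uniform vectors avoids it with probability at least $1-2^{-f}$. Hence

$$\mathbb P(A_i)\ge\frac1G\,(1-2^{-f})^2\ \mathbb P\big(\mathrm{Bin}(s-1,1/G)<m\big).$$

By (6), $\mathbb E\xi_t\ge\eta_b(n/s)\,b\log2$. Thus $\sum_t\mathbb E\xi_t\ge\mu$.

*Step 4: concentration.* Let $\theta=\epsilon/b\in(0,1)$. Since $0\le\xi_t\le b$,

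$$e^{-\theta\xi_t}\le1-\theta\xi_t+\tfrac12\theta^2\xi_t^2\le1-\theta(1-\epsilon/2)\xi_t.$$

Using $\min\{1,z\}\le z^\theta$ and independence, we find that for distinct addresses

$$\mathbb E\min\big\{1,\alpha^{-1}e^{-\sum_t\xi_t}\big\}\le\exp\big(\theta(1-\epsilon)\mu-\theta(1-\epsilon/2)\mu\big)=\exp\Big(-\frac{\epsilon^2\mu}{2b}\Big).$$

The average over tables of the right side of (7) is therefore at most the bound in the theorem. Fix a table that does no worse than this average. By (7), it works for every trainer. ∎

### A.4 Proof of Theorem 2

Let $R=\lfloor N/n\rfloor+1$. Take disjoint batches $\mathcal H_0,\dots,\mathcal H_{R-2}$ of size $n$ from $\mathcal D$. Let $\mathcal H_{R-1}\sim p^n$ be a further independent batch, used only in the analysis. Define

$$q^{k+1}(x)=q^k(x)\,\psi(q^k,\mathcal H_k,x),\qquad0\le k<R.$$

Each $q^k$ is a distribution of full support. The trainer outputs one of $q^0,\dots,q^{R-1}$ uniformly at random. None of these uses $\mathcal H_{R-1}$.

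Since $q^k$ is independent of $\mathcal H_k$, the triples $(q^k,\mathcal H_k,X)$ and $(q^k,\mathcal H,X)$ have the same law. Consequently,

$$R\,\mathbb E\log\psi(q,\mathcal H,X)=\sum_{k<R}\mathbb E\log\frac{q^{k+1}(X)}{q^k(X)}=\mathrm{KL}(p\|q^0)-\mathbb E\,\mathrm{KL}(p\|q^R)\le\mathrm{KL}(p\|q^0).\tag{8}$$

Lemma S3 gives the first claim.

For a martingale detector, replace $\psi$ by

$$\psi'=1-\omega+\omega\,\frac rq,\qquad\omega=\frac{\beta-\alpha}{1-\alpha}.$$

This function is positive and has mean one under $q$, so (8) still holds. We always have $\psi'\ge(1-\beta)/(1-\alpha)$. By (2), we have $\psi'\ge\beta/\alpha$ whenever $\phi>0$. Hence

$$\log\psi'\ge\lambda\phi-\log\frac{1-\alpha}{1-\beta},$$

and the conclusion of Lemma S3 holds for $\psi'$.

The update is now the mixture $q^{k+1}=(1-\omega)q^k+\omega r^k$, where $r^k$ is the detector's distribution for $(q^k,\mathcal H_k)$. Its next-token distribution averages $q_t^k$ and $r_t^k$ with weights proportional to $(1-\omega)q^k(x_{<t})$ and $\omega r^k(x_{<t})$. Store the next-token distributions of $q^k$ along $\mathcal H_k$ during training, and cache the values along the current prefix. Each round then adds one evaluation of $r_t$ per token and no further call to $q^0$. ∎

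### A.5 Proof of Theorem 3

*Upper bound.* Consider a level-$\alpha$ detector as in the definition of $\mathcal E_\delta$. If $\alpha\ge1-\delta$, then $(1-\delta)\log(1/\alpha)\le1/e<\log2$, and the bound holds.

Otherwise, take any $\beta\in(\alpha,1-\delta)$ and the corresponding trainer from Theorem 2. Some $p\in\mathcal P$ has $\mathrm{TNR}\ge\beta$ against this trainer. Thus

$$\beta\log\frac1\alpha-\log2\le\mathrm{kl}(\beta\|\alpha)\le\frac{\kappa}{\lfloor N/n\rfloor+1}.$$

Let $\beta\uparrow1-\delta$.

*An embedding.* Let $\mathcal U$ be any set with $|\mathcal U|\le e^\kappa/4$. We show that every family of languages on $\mathcal U$, together with a detector, transfers to $\mathcal P$ with the same guarantees.

The passages with $q^0(x)\le e^{-\kappa}$ have total mass at least $1/2$. Group them greedily into $|\mathcal U|$ disjoint cells, closing each cell when its mass first reaches $e^{-\kappa}$. Each cell uses mass less than $2e^{-\kappa}$, so this is possible. Add all remaining passages to one cell. We obtain a map $\chi:\mathcal X\to\mathcal U$ whose fibres have $q^0$-mass at least $e^{-\kappa}$.

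Lift a language $p'$ on $\mathcal U$ by drawing $u\sim p'$ and then $X\sim q^0(\cdot\mid\chi=u)$. The lifted language satisfies $p\le e^\kappa q^0$, so it belongs to $\mathcal P$. Lift a detector $\phi'$ by setting

$$\phi(q,h,x)=\phi'(\chi_*q,\chi(h),\chi(x)),$$

where $\chi_*q$ is the image of $q$ under $\chi$. This preserves the level.

Any trainer on $\mathcal X$ gives a trainer on $\mathcal U$, which lifts its data using private randomness, trains $q$, and outputs $\chi_*q$. The two trainers give the same TNR. A guarantee against all trainers on $\mathcal U$ therefore transfers to $\mathcal X$.

*Lower bound.* Put $\epsilon'=\epsilon/3$ and choose $b$ with $\eta_b\ge1-\epsilon'$. Let $M=\lceil(s+1)^2/\delta\rceil$, and let $B$ be the largest integer with $M2^{Bb}\le e^\kappa/4$. For large enough $C$, the condition $\kappa\ge C\log(s+1)$ gives

$$Bb\log2\ge\kappa-\log(4M)-b\log2\ge(1-\epsilon')\kappa.$$

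Apply Theorem 1 with $\epsilon'$ on $\mathcal U=\{1,\dots,M\}\times(\{0,1\}^b)^B$. We get $\mu\ge(1-\epsilon')^2n\kappa/s$, and so

$$\log(1/\alpha)\ge(1-\epsilon')^3\,n\kappa/s\ge(1-\epsilon)\,n\kappa/s.$$

The first error term in Theorem 1 is at most $\delta/2$. For large enough $C$, the condition $n\kappa/s\ge C$ makes the second at most $\delta/2$. Hence, against each trainer, some $p_S$ has $\mathrm{TNR}\ge1-\delta$. The embedding completes the proof. ∎

### A.6 Proof of Corollary 4

Part 1 follows from (4) with uniform $q^0$ and $\kappa=L\log V$.

For part 2, the upper bound is again (4). For the lower bound, let $M=\lceil(s+1)^2/\delta\rceil$, and let $\mathbb F$ be the largest field of characteristic two with $M|\mathbb F|\le V^L/4$. For large $L$ we may identify the addresses with distinct elements of $\mathbb F$. Draw a uniformly random polynomial $P$ of degree less than $n$, and let a passage be $(a,P(a))$ with $a$ uniform.

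If the corpus addresses are distinct, the detector interpolates a polynomial $\widehat P$. It answers "human" on $(a,y)$ when $y=\widehat P(a)$ and $q(y\mid a)\le\alpha$. In all other cases it answers "LLM". At most one $y$ is accepted at each address, so the level is $\alpha$.

With probability at least $1-\delta/2$, all $s+1$ addresses are distinct. Then $\widehat P=P$, and $P(a)$ is uniform given $\mathcal D$ and $a$, because $N+1\le n$. By Markov's inequality, $q(P(a)\mid a)>\alpha$ has probability at most $1/(\alpha|\mathbb F|)$. Taking $\alpha=2/(\delta|\mathbb F|)$ and applying the embedding gives $\mathcal E_\delta\ge L\log V-O(1)$ as $L\to\infty$.

For part 3, apply Theorem 1 directly to tokens, with a fixed address length $\ell$ such that $V^\ell\ge(s+1)^2/\delta$. Let $L\to\infty$ and then $\epsilon\downarrow0$. Finally, $\eta_b\ge1/(4e)$ and $b/\log_2V\ge1/2$, and both quantities tend to one as $V\to\infty$. ∎

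### A.7 Proof of Theorem 5

Let $\psi_j$ be the function (5) for $(\phi_j,\alpha_j,\beta_j)$. Introduce an index $z=(j,h)$ for each $j$ and each $h\in\mathcal X^{n_j}$, together with one further index $z=0$. Set

$$\Psi_{(j,h)}(q,x)=\psi_j(q,h,x),\qquad\pi_0(j,h)=\tfrac12e^{-K_j}\prod_{i=1}^{n_j}q^0(h_i),$$

$$\Psi_0(q,x)=q^0(x)/q(x),\qquad\pi_0(0)=\tfrac12.$$

The weights sum to at most one. For $q$ of full support, every $\Psi_z(q,\cdot)$ is positive and has mean one under $q$. In particular $\Psi_z(q,x)\le1/q(x)$, so all sums below converge.

Let $X^1,\dots,X^N$ be the training passages, and let $X^{N+1}\sim p$ be an independent passage used only in the analysis. Put $c'=(e/2)^{1/(N+1)}>1$. The set of all full-support models satisfies the hypothesis of Lemma S4 for every $c>1$, as is seen by mixing $r$ with the uniform distribution.

For $k=1,\dots,N+1$, apply that lemma to the weighted average of the functions $\Psi_z$ with weights proportional to $\pi_{k-1}(z)$. Draw $q^k$ from the resulting distribution, and set

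$$\pi_k(z)=\pi_{k-1}(z)\,\Psi_z(q^k,X^k).$$

The trainer outputs one of $q^1,\dots,q^{N+1}$ uniformly at random. The model $q^k$ uses only $X^1,\dots,X^{k-1}$, so it is independent of $X^k$.

In each round, the total weight grows in conditional expectation by a factor of at most $c'$. Writing $\Pi=\sum_z\pi_{N+1}(z)$, Jensen's inequality gives

$$\mathbb E\log\Pi\le\log(e/2).\tag{9}$$

Fix $j$, and keep only the indices $(j,h)$ with $p^{n_j}(h)>0$. A second use of Jensen's inequality gives

$$\log\Pi\ge\sum_hp^{n_j}(h)\log\frac{\pi_{N+1}(j,h)}{p^{n_j}(h)}=\sum_{k=1}^{N+1}\sum_hp^{n_j}(h)\log\psi_j(q^k,h,X^k)-\log2-K_j-n_j\mathrm{KL}(p\|q^0).$$

Taking expectations and using (9), we obtain

$$(N+1)\,\mathbb E\log\psi_j(q,\mathcal H,X)\le n_j\mathrm{KL}(p\|q^0)+K_j+1.$$

Lemma S3 proves the first claim. Keeping only the index $z=0$ instead gives $(N+1)\,\mathbb E\log(q^0(X)/q(X))\le1$, which is the second claim. ∎

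### A.8 Proof of Theorem 6

*Step 1: models with few probability values.* Choose the integer $\sigma\ge1$ with $L^{1/3}<2^\sigma\le2L^{1/3}$. Let $Q$ be the least power of two with $Q\ge2^\sigma V$. Call $k\in\{1,\dots,Q\}$ *short* if all its binary digits after the leading $\sigma+1$ are zero. There are at most $I=2^\sigma(\log_2Q+1)$ short integers. Let $\mathcal Q$ consist of the models whose next-token probabilities all have the form $k/Q$ with $k$ short.

Given a distribution $\rho$ on $\mathcal V$, obtain $k_v$ by rounding $\lfloor(Q-V)\rho(v)\rfloor+1$ down to a short integer. Then

$$\sum_vk_v\le Q,\qquad k_v\ge(1-2^{-\sigma})^2Q\rho(v).$$

While the sum is below $Q$, raise a smallest $k_v$ to the next short integer. The increment is a power of two that divides $Q$ and all current values $k_{v'}$, so the sum never overshoots. The process ends with $\sum_vk_v=Q$.

Applying this rounding at every prefix shows that $\mathcal Q$ satisfies the hypothesis of Lemma S4 with

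$$c=(1-2^{-\sigma})^{-2L}\le\exp(4L^{2/3}).$$

*Step 2: what a scalar detector sees.* Fix $q\in\mathcal Q$ and a passage $x$. Let $m_t(k)$ be the total mass under $q_t(\cdot\mid x_{<t})$ of the tokens of probability $k/Q$. For every $w$, the three sums in (1) are determined by the numbers

$$\sum_t\mathbf 1\{q_t(x_t\mid x_{<t})=k/Q\},\qquad\sum_tm_t(k),\qquad\sum_tm_t(k)m_t(k'),$$

where $k$ and $k'$ range over the short integers. There are at most $3I^2$ such numbers, and each is a multiple of $Q^{-2}$ in $[0,L]$. They divide $\mathcal X$ into at most $J=(LQ^2+1)^{3I^2}$ classes, and $\log J=O(L^{2/3}\log^3(LV))$.

Write $[x]_q$ for the class of $x$. A scalar detector is constant on each class. If it has level $\alpha$, it therefore satisfies

$$\phi(q,h,x)\le\alpha/q([x]_q)\qquad\text{for all }h\text{ and }x.\tag{10}$$

*Step 3: the trainer.* The function

$$\Psi(q,x)=\frac{q^0(x)}{2q(x)}+\frac1{2J\,q([x]_q)}$$

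has mean at most one under $q$. Let the trainer draw $q$ from the distribution given by Lemma S4 with $c'=2c$. It uses no data.

By (10), $\phi\le2J\alpha\Psi$, so $\mathrm{TNR}\le4Jc\,\alpha$. By Jensen's inequality, $\mathbb E\log(q^0(x)/q(x))\le\log(4c)$ for every $x$. Averaging over $x\sim p$ gives the log-loss bound. Both claims follow, since $\log(4Jc)\le\gamma$ for large enough $C_1$. ∎

## B Broader impact and limitation

The upper bounds hold for every language. They show that a detector's accuracy on present models does not certify its accuracy against a developer who has enough human text and wishes to evade it.

The matching languages are algebraic. They prove that no better guarantee is available to a trainer over the class $\mathcal P$, and we do not claim that natural language attains the bound. The error rates are averaged over the trainer's randomness, and the quality guarantees in Theorems 5 and 6 concern log-loss only. Apart from the martingale case of Theorem 2, we do not claim that the trainers are computationally efficient.

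Finally, the factor $c_V$ converges slowly. Our bound gives about $0.35$ for $V=50257$. Likewise, Theorem 6 is informative only for very long passages, so it does not conflict with the empirical gains reported for AdaDetectGPT on existing models.
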